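# Exact Capacity Regions for Key Assistance and Layered Secrecy over Thermal Bosonic Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidential communication over a passive bosonic broadcast channel is studied. The noise modes are thermal with a common temperature, the input has a mean photon-number constraint, and each eavesdropper holds only her own output. For two receivers, the capacity region with a common message, a confidential message and key assistance is determined for all transmissivities, temperatures and key rates. The layered-secrecy capacity region is then determined for any number of receivers, provided that each transmissivity is at least the sum of the weaker ones. Both converses allow arbitrary input states, entangled across channel uses, and assume no conjecture. They show that the inner bounds of Pereg, Ferrara and Bloch for the lossy channel and for layered secrecy are tight. The proofs rest on two new inequalities for differences of output entropies of thermal attenuators.

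## I. Introduction

Physical-layer security uses the noise of a channel to hide information from an eavesdropper of unlimited computational power. In the broadcast channel with confidential messages [2], Alice sends a common message to Bob and Eve, together with a second message that only Bob may learn. A key shared by Alice and Bob can raise the confidential rate [3]. In the layered-secrecy model [4], several receivers have different clearances, and each message must be hidden from all receivers below its level.

The basic optical model is a beam splitter,
$$\hat b=\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat c,\qquad \hat e=\sqrt{1-\eta}\,\hat a-\sqrt\eta\,\hat c ,$$
where the noise mode $\hat c$ is thermal with mean photon number $N_C$. Pereg, Ferrara and Bloch [1] determined its key-assisted confidential capacity region in the pure-loss case $N_C=0$, assuming the minimum output-entropy conjecture of [5]. They gave inner bounds for $N_C>0$ and for layered secrecy with three pure-loss receivers.

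A recent preprint on the entropy photon-number inequality [6] settles that conjecture, which makes the pure-loss theorem of [1] unconditional. Two obstacles remain for the inner bounds.

First, a secrecy converse needs a lower bound on $H(B^n)-H(E^n)$ for each codeword. For pure loss and a pure codeword, the two entropies are equal. With thermal noise, the joint output is mixed, and one must rule out nonclassical codewords that add more entropy at Eve than at Bob. This requires an upper bound on Eve's entropy in terms of Bob's, whereas [6] supplies a lower bound.

Second, a layered converse must compare entropy differences over two separate ranges of transmissivity. For classical Gaussian channels, this is the role of Costa's inequality [11] or of the single-crossing property of the minimum mean-square error [12].

We remove both obstacles in Theorem 1. We then determine the key-assisted region for every $N_C\ge0$ (Theorem 3), and the layered-secrecy region for every $N_C\geq 0$ and any number of receivers, when each transmissivity is at least the sum of the weaker ones (Theorem 4). In both cases, Gaussian superposition of coherent states is optimal among all quantum encodings. The proofs do not use [6].

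## II. Definitions and Related Work

### A. Notation, States, and Information Measures

Logarithms are natural. The thermal state $\tau_x$ with mean photon number $x$ has entropy $g(x)=(x+1)\ln(x+1)-x\ln x$. A state has *finite energy* if its total mean photon number is finite. Entropy is continuous in trace norm on sets of bounded energy [21].

Fix $N_C\geq0$. The thermal attenuator $\mathcal E_\lambda$ has output $\sqrt\lambda\,\hat a+\sqrt{1-\lambda}\,\hat c$, with $\hat c$ in the state $\tau_{N_C}$. It satisfies $\mathcal E_\lambda\circ\mathcal E_\mu=\mathcal E_{\lambda\mu}$. Tensor powers of channels are left implicit. With $y=\lambda x+(1-\lambda)N_C$, define
$$s_x(\lambda)=g(y),\qquad G_{\mu,\lambda}(x)=s_x(\lambda)-s_x(\mu),\qquad J_x(\lambda)=\partial_xs_x(\lambda)=\int_0^1\frac{\lambda\,dz}{y+z}.$$
Since
$$\frac{\partial}{\partial\lambda}\,\frac{\lambda}{y+z}=\frac{N_C+z}{(y+z)^2},\tag{1}$$
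$J_x$ is strictly increasing in $\lambda$. Hence $G_{\mu,\lambda}$ is strictly increasing in $x$ when $\mu<\lambda$.

For an $n$-mode state $\rho$ of finite energy and $\mu\le\lambda$, put
$$\Gamma_{\mu,\lambda}(\rho)=\tfrac1n\left[H(\mathcal E_\lambda(\rho))-H(\mathcal E_\mu(\rho))\right].$$
If the input depends on a classical variable $W$, then $\Gamma_{\mu,\lambda}(W)$ denotes the average of $\Gamma_{\mu,\lambda}$ over the conditional states. By data processing for the Holevo information, $\Gamma_{\mu,\lambda}$ is concave. Thus further conditioning cannot increase it.

### B. Bosonic Broadcast Channel

A *passive broadcast channel* applies a network of beam splitters to the input mode and to independent noise modes, each in the state $\tau_{N_C}$. Each receiver obtains one output mode. A receiver with transmissivity $\lambda_j>0$ sees the channel $\mathcal E_{\lambda_j}$, and $\sum_j\lambda_j\le1$.

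A coalition of receivers can apply a passive unitary that concentrates the signal in one mode and leaves its other modes in independent thermal states. The coalition is therefore equivalent to one receiver whose transmissivity is the sum of theirs.

### C. Confidential Coding with Key Assistance

**Definition 1.** The messages $M_0,M_1$ and the key $K$ are independent and uniform, with rates $R_0,R_1,R_K$. Alice maps $(M_0,M_1,K)$ to an arbitrary $n$-mode state, which may be mixed. The average input has at most $nN_A$ photons. Bob decodes $(M_0,M_1)$ from $B^n$ and $K$, and Eve decodes $M_0$ from $E^n$. A pair $(R_0,R_1)$ is achievable if the average error probability and the leakage $I(M_1;E^n|M_0)$ tend to zero. The capacity region $\mathcal C_{\text{k-a}}$ is the closure of the set of achievable pairs.

Our direct parts use randomized coherent-state encoders in which every codeword meets the energy constraint. The results therefore also hold for this restricted class.

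### D. Related Work

The minimum output entropy of $\mathcal E_\lambda$ was found in [9]. At fixed input entropy, the multimode problem was solved for entanglement-breaking attenuators in [8], in the heating range in [7], and for all thermal attenuators in [6]. With the argument of [1], the last result yields a two-receiver converse for thermal noise if the codewords are restricted to mixtures of coherent states. The pure-loss wiretap channel is treated in [10].

Several ingredients of our proof have precedents:

- We differentiate entropy along Gaussian evolutions, as in [13], and use the quadratic forms that underlie monotone metrics [14].
- The intertwining relation (A.4) is of the kind used for the quantum Ornstein–Uhlenbeck semigroup in [15].
- Our positivity argument is related to Gaussian extendibility [16], and to the two-copy expansions and the symmetry about 50% loss in [17].
- Complementary outputs of an amplifier were used in [9].
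- Reductions of entropy comparisons to quadratic inequalities also appear in recent work on low-noise quantum capacities [18]–[20].

## III. Main Results — Entropy Inequalities

**Theorem 1.** Let $N_C\ge0$, and let $\rho$ be an $n$-mode state of finite energy.

(a) If $0\le\mu\le\lambda$ and $\mu+\lambda\le1$, then
$$\Gamma_{\mu,\lambda}(\rho)\ge G_{\mu,\lambda}(0)=g\big((1-\lambda)N_C\big)-g\big((1-\mu)N_C\big).$$

(b) If $x>0$, $\;0\le\mu'<\lambda'\le\mu<\lambda$ and $\lambda'+\lambda\le1$, then
$$\frac{\Gamma_{\mu,\lambda}(\rho)-G_{\mu,\lambda}(x)}{J_x(\lambda)-J_x(\mu)}\le\frac{\Gamma_{\mu',\lambda'}(\rho)-G_{\mu',\lambda'}(x)}{J_x(\lambda')-J_x(\mu')}.$$

The proof is given in Appendix A. Equality holds in (a) for coherent states, and in (b) for $\tau_x^{\otimes n}$. Part (b) is linear in the entropies, so it can be averaged over an ensemble. This gives the following consequence, where the case $x=0$ follows by letting $x\downarrow0$.

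**Corollary 2.** Let $x\ge0$, $\;0\le\mu'<\lambda'\le\mu\le\lambda$ and $\lambda'+\lambda\le1$. For every finite ensemble of finite-energy states, indexed by $W$,
$$\Gamma_{\mu',\lambda'}(W)\le G_{\mu',\lambda'}(x)\quad\Longrightarrow\quad\Gamma_{\mu,\lambda}(W)\le G_{\mu,\lambda}(x).$$

**Remark 1.** For $\mu=0$, part (a) is the minimum output-entropy theorem of [9]. The case $\mu'=0$, $\mu=\lambda'$ of Corollary 2 also follows from [6]. To our knowledge, the general statements are new.

**Remark 2.** The condition $\mu+\lambda\le1$ in (a) cannot be dropped. For $N_C=0$ and a one-photon input, the output entropy is the binary entropy of the transmissivity. Then (a) fails whenever $\mu<\lambda$ and $\mu+\lambda>1$.

## IV. Main Results — Confidential Communication with a Secret Key

**Theorem 3.** Consider a passive broadcast channel with transmissivities $\lambda_B$ and $\lambda_E$, and let $N_A,N_C,R_K\ge0$. If $\lambda_B>\lambda_E$, then
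$$\mathcal C_{\text{k-a}}=\bigcup_{0\le x\le N_A}\left\{(R_0,R_1):\begin{array}{l}R_0\le s_{N_A}(\lambda_E)-s_x(\lambda_E)\\ R_1\le s_x(\lambda_B)-s_0(\lambda_B)\\ R_1\le s_x(\lambda_B)-s_0(\lambda_B)-[s_x(\lambda_E)-s_0(\lambda_E)]+R_K\end{array}\right\}.$$
If $\lambda_B\le\lambda_E$, then
$$\mathcal C_{\text{k-a}}=\{(R_0,R_1):\ R_1\le R_K,\ \ R_0+R_1\le s_{N_A}(\lambda_B)-s_0(\lambda_B)\}.$$

For $(\lambda_B,\lambda_E)=(\eta,1-\eta)$, this is the inner bound of [1, Theorem 4]. In particular, for $\eta>\frac12$, the secrecy capacity without a key is
$$g\big(\eta N_A+(1-\eta)N_C\big)-g\big((1-\eta)N_C\big)-g\big((1-\eta)N_A+\eta N_C\big)+g(\eta N_C).$$

**Remark 3.** Setting $N_C=0$ recovers [1, Theorem 6], with one correction. For $\eta<\frac12$, the common-rate bound printed there uses $1-\eta$ and can exceed Bob's capacity. It should use $\eta$, as in [1, Theorem 4].

The direct part is proved in Appendix B. The converse follows the outline of [1], with Theorem 1 supplying the entropy bounds.

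*Converse proof.* Let $W=(M_0,K)$. Fano's inequality gives
$$nR_0\le I(W;E^n)+o(n),\qquad nR_1\le I(M_1;B^n|W)+o(n).\tag{2}$$
The leakage condition gives
$$I(M_1;E^n|W)\le I(M_1;E^n|M_0)+H(K)\le nR_K+o(n).\tag{3}$$
Thermal states maximize entropy at fixed energy, so $H(E^n)\le ns_{N_A}(\lambda_E)$, and likewise for Bob. By Theorem 1(a) with $\mu=0$, every input produces output entropy at least $ns_0(\lambda)$ through $\mathcal E_\lambda$.

Suppose that $\lambda_B>\lambda_E$. By the last two facts, there is $x\in[0,N_A]$ with $H(E^n|W)=ns_x(\lambda_E)$. Corollary 2, applied to the intervals $[0,\lambda_E]$ and $[\lambda_E,\lambda_B]$, gives $H(B^n|W)\le ns_x(\lambda_B)$. The first two rate bounds now follow from (2). For the third, (2) and (3) give
$$R_1\le R_K+\Gamma_{\lambda_E,\lambda_B}(W)-\Gamma_{\lambda_E,\lambda_B}(W,M_1)+o(1).$$
We have just shown that $\Gamma_{\lambda_E,\lambda_B}(W)\le G_{\lambda_E,\lambda_B}(x)$. Theorem 1(a), applied to each codeword, gives $\Gamma_{\lambda_E,\lambda_B}(W,M_1)\ge G_{\lambda_E,\lambda_B}(0)$. This proves the third bound. The region is compact, so the $o(1)$ terms disappear in the limit.

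Suppose that $\lambda_B\le\lambda_E$. Then $I(M_1;B^n|W)\le I(M_1;E^n|W)$ by data processing, so $R_1\le R_K$. Also,
$$n(R_0+R_1)\le I(M_0,M_1;B^n|K)+o(n)\le n[s_{N_A}(\lambda_B)-s_0(\lambda_B)]+o(n).\qquad\blacksquare$$

## V. Layered Secrecy

### A. Layered-Secrecy Coding

Consider a passive broadcast channel with receivers $B_0,\dots,B_L$. Let $\mu_j=\sum_{i<j}\lambda_i$ be the transmissivity of the coalition $B_{<j}$, with $\mu_0=0$. We assume that
$$\mu_j\le\lambda_j\quad\text{for all }j.\tag{4}$$
This holds for a cascade in which each beam splitter sends at least half of its input to a receiver and passes the rest on.

**Definition 2.** Alice encodes independent uniform messages $M_0,\dots,M_L$ into an arbitrary state, under the energy constraint of Definition 1 and without a key. Receiver $j$ decodes $M_0,\dots,M_j$. The average error probability and the leakages $I(M_j;B^n_{<j}|M_0)$, $j\geq1$, must tend to zero. The closure of the set of achievable rate tuples is denoted by $\mathcal C_{\rm LS}$.

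### B. Main Results — Bosonic Channel

**Theorem 4.** Assume (4), let $N_A,N_C\ge0$, and write $G_j=G_{\mu_j,\lambda_j}$. Then
$$\mathcal C_{\rm LS}=\bigcup_{N_A=x_0\ge x_1\ge\dots\ge x_{L+1}=0}\big\{(R_0,\dots,R_L):\ R_j\le G_j(x_j)-G_j(x_{j+1}),\ \ 0\le j\le L\big\}.$$

For $L=2$, $N_C=0$ and $(\lambda_0,\lambda_1,\lambda_2)=\big((1-\eta_1)(1-\eta_2),\,(1-\eta_1)\eta_2,\,\eta_1\big)$, this is the inner bound of [1, Theorem 10]. The direct part is proved in Appendix B.

*Converse proof.* Write $W_j=(M_0,\dots,M_{j-1})$ and $\Gamma_j=\Gamma_{\mu_j,\lambda_j}$. For $j\geq1$, the coalition $B_{<j}$ can decode $W_j$. Hence
$$I(M_j;B^n_{<j}|W_j)\le I(M_j;B^n_{<j}|M_0)+H(W_j|B^n_{<j})=o(n).$$
Together with Fano's inequality at receiver $j$, this gives, for all $j\ge0$,
$$R_j\le\Gamma_j(W_j)-\Gamma_j(W_{j+1})+o(1).\tag{5}$$

We construct $x_0\ge\dots\ge x_L$ such that
$$\Gamma_k(W_j)\le G_k(x_j)\quad\text{for all }k\ge j.\tag{6}$$
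For $j=0$, take $x_0=N_A$. The case $k=0$ is the maximum-entropy bound, and Corollary 2 gives the others. The corollary applies because $\lambda_j\le\mu_k$ and $\lambda_j+\lambda_k\le1$ whenever $j<k$.

Assume (6) for some $j<L$. Theorem 1(a) and concavity give
$$G_j(0)\le\Gamma_j(W_{j+1})\le\Gamma_j(W_j)\le G_j(x_j).$$
If $\mu_j<\lambda_j$, choose $x_{j+1}\in[0,x_j]$ with $\Gamma_j(W_{j+1})=G_j(x_{j+1})$. Corollary 2 then gives (6) for $j+1$. If $\mu_j=\lambda_j$, take $x_{j+1}=x_j$. In this case $\Gamma_j=G_j=0$, and (6) for $j+1$ follows from concavity.

Finally, $\Gamma_L(W_{L+1})\ge G_L(0)$ by Theorem 1(a). Substituting into (5) and using compactness completes the proof. $\blacksquare$

## VI. Discussion

### A. The Role of the Transmissivity Constraint

Both parts of Theorem 1 require two transmissivities to sum to at most one. A passive network meets this requirement automatically. In the proof, it allows an identity between two power series with nonnegative coefficients to be used at a negative argument. We do not prove the entropy photon-number inequality itself.

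### B. Scope

The eavesdroppers do not hold the purification of the thermal noise. Theorem 3 therefore does not determine the private capacity of the thermal attenuator, for which see [20]. We also leave open strong converses, noise modes at unequal temperatures, and layered networks that violate (4).

## Appendix A: Proof of Theorem 1

Throughout, $N=N_C$, $\;\nu=N/(N+1)$, $\;z\in(0,1)$ and $w=1-z$. The total photon-number operator is $\hat n$.

We first write entropy derivatives as integrals of a function $U(z)$. We then compare the values of $U$ for two channels at different values of $z$. Both parts of the theorem follow by matching the weights in the integrals.

### A. The Entropy Derivative

Let $\chi_X(\xi)=\mathrm{Tr}[Xe^{\xi\cdot\hat a^\dagger}e^{-\bar\xi\cdot\hat a}]$. We use channels with one or two output modes per input mode, of the form
$$\chi_{\Phi(X)}(\xi_1,\xi_2)=\chi_X\big(\sqrt{\alpha_1}\,\xi_1-\sqrt{\alpha_2}\,\bar\xi_2\big)\,e^{-m_1|\xi_1|^2-m_2|\xi_2|^2},\tag{A.1}$$
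together with a reference input $\tau_x$. There are two settings.

- **(I)** $\Phi=\mathcal E_\lambda$, with $0<\lambda<1$ and $x+N>0$. Here $\alpha_1=\lambda$, $m_1=(1-\lambda)N$, and the second mode is absent.
- **(II)** Both modes are present, $\alpha_i,m_i>0$, and $x=0$.

The reference output is a product of thermal states with $y_1=\alpha_1x+m_1>0$ and $y_2=m_2$ photons. Define
$$h(z)=\frac{\alpha_1}{y_1+z}+\frac{\alpha_2}{y_2+w},\qquad\Delta(\Phi)=H(\Phi(\rho))-nH(\Phi(\tau_x)).$$

Call $\rho$ *regular* if $\rho=(1-\epsilon)\rho_0+\epsilon\tau_x^{\otimes n}$, where $0<\epsilon<1$ and $\rho_0$ is a state supported on finitely many number states. Every finite-energy state is a trace-norm limit of regular states of bounded energy. Entropy inequalities therefore extend from regular states to all finite-energy states.

For regular $\rho$, write $\sigma=\Phi(\rho)=\sum_ip_i|i\rangle\langle i|$, where all $p_i>0$. Put $d_{ij}=zp_i+wp_j$ and $X_k=(x+1)\hat a_k\rho-x\rho\hat a_k$. Define
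$$q(z)=\sum_{k=1}^n\sum_{i,j}\frac{|\langle i|\Phi(X_k)|j\rangle|^2}{d_{ij}},\qquad U(z)=\mathrm{Tr}(\rho\hat n)-nx-q(z).$$

**Lemma 5.** Let $\rho$ be regular. Along a smooth family of channels in setting (I) or (II), $U$ is integrable, $\Delta$ is locally Lipschitz, and almost everywhere
$$\dot\Delta=\int_0^1\dot h(z)\,U(z)\,dz.$$

*Proof.* The function $\chi_{\rho_0}$ is a polynomial. Thus $\sigma$ is a finite linear combination of thermal states multiplied on both sides by ladder operators. The coefficients and the thermal photon numbers are smooth in the parameter, and each photon number is positive or identically zero. Hence $(1+\hat n)^k\sigma(1+\hat n)^k$ is continuously differentiable in trace norm for every $k$.

Also, $\sigma\ge\epsilon\Phi(\tau_x)^{\otimes n}$. Operator monotonicity of the logarithm gives $0\le-\ln\sigma\le C(1+\hat n)$ as forms, locally uniformly in the parameter. For parameter values $u,v$ we have $H(\sigma_u)\le-\mathrm{Tr}\,\sigma_u\ln\sigma_v$, with equality at $u=v$. It follows that $H(\sigma)$ is locally Lipschitz, with derivative $-\mathrm{Tr}\,\dot\sigma\ln\sigma$ wherever it is differentiable. The same bounds show that
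$$\sum_{i,j}|b_{ij}|^2(p_i+p_j)(|\ln p_i|+|\ln p_j|)<\infty$$
for each output annihilation operator $\hat b$, where $b_{ij}=\langle i|\hat b|j\rangle$. This justifies the interchanges below.

Let $\mathcal D[\hat b]\sigma=\hat b\sigma\hat b^\dagger-\frac12\{\hat b^\dagger\hat b,\sigma\}$. Differentiating (A.1) gives
$$\dot\sigma=\sum_{\hat b}\big(\gamma_-\mathcal D[\hat b]+\gamma_+\mathcal D[\hat b^\dagger]\big)\sigma.$$
For a mode with parameters $(\alpha,m,y)$, the real numbers $\gamma_\pm$ are determined by $\dot\alpha=(\gamma_+-\gamma_-)\alpha$ and $\dot m=\gamma_+(m+1)-\gamma_-m$. They may be negative. The number $y$ obeys the same equation as $m$, so
$$\frac{d}{du}\,\frac{\alpha}{y+z}=-\alpha\,\frac{\gamma_-z+\gamma_+w}{(y+z)^2}.\tag{A.2}$$

Fix a mode, and let $F(z)=\sum|b_{ij}|^2(p_i-p_j)^2/d_{ij}$. We have $\sum|b_{ij}|^2(p_i-p_j)=1$ and $\ln(p_i/p_j)=\int_0^1(p_i-p_j)\,dz/d_{ij}$. Therefore
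$$-\mathrm{Tr}(\mathcal D[\hat b]\sigma)\ln\sigma=\int_0^1(zF-1)\,dz,\qquad-\mathrm{Tr}(\mathcal D[\hat b^\dagger]\sigma)\ln\sigma=\int_0^1(wF+1)\,dz.$$
For the reference output, $F=1/(y+z)$.

Let $\tilde q(z)=\sum|b_{ij}|^2[(y+1)p_j-yp_i]^2/d_{ij}$. Expanding with $(y+1)p_j-yp_i=d_{ij}-(y+z)(p_i-p_j)$ gives
$$F(z)-\frac1{y+z}=\frac{\tilde q(z)-(\mathrm{Tr}\,\sigma\hat b^\dagger\hat b-y)}{(y+z)^2}.\tag{A.3}$$

On characteristic functions, the map $X\mapsto(y+1)\hat bX-yX\hat b$ acts as $-(\partial_{\bar\xi}+y\xi)$. Hence (A.1) yields
$$(y_1+1)\hat b_{1k}\sigma-y_1\sigma\hat b_{1k}=\sqrt{\alpha_1}\,\Phi(X_k),\qquad(y_2+1)\hat b_{2k}\sigma-y_2\sigma\hat b_{2k}=\sqrt{\alpha_2}\,\Phi(X_k)^\dagger.\tag{A.4}$$
After summation over $k$, the numerator in (A.3) is $-\alpha_1U(z)$ for the first modes and $-\alpha_2U(1-z)$ for the second modes. Combining this with (A.2) proves the lemma. $\square$

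### B. Test Operators

Completing the square in each matrix entry gives
$$q(z)=\sum_k\sup_Z\Big\{2\,\mathrm{Re}\,\mathrm{Tr}[Z^\dagger\Phi(X_k)]-w\,\mathrm{Tr}\,\sigma Z^\dagger Z-z\,\mathrm{Tr}\,\sigma ZZ^\dagger\Big\},\tag{A.5}$$
where $Z$ ranges over bounded operators. By Kaplansky's density theorem, it suffices to use finite linear combinations of displacement operators.

Let $r\in\{1,2\}$, let $\mathbf 1\in\mathbb R^r$ be the all-ones vector, and let $\mathbb J=\mathbf 1\mathbf 1^{\sf T}$. Say that $\Phi$ has *noise* $(P,Q)$ if its output operators, or their adjoints, are obtained by an invertible real linear transformation of
$$Y=\mathbf 1\hat a+P^{1/2}\hat c+Q^{1/2}\hat v^\dagger.\tag{A.6}$$
Here $P,Q$ are real positive semidefinite $r\times r$ matrices, and $\hat c,\hat v$ are columns of vacuum modes. In particular, $\mathcal E_\lambda$ has $r=1$ and noise $(t,\nu t)$, where
$$t=(N+1)\frac{1-\lambda}{\lambda},\qquad\frac1\lambda=1+(1-\nu)t.\tag{A.7}$$

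Fix a finite list of coefficients $c_k\in\mathbb C$ and vectors $\xi_k\in\mathbb C^r\otimes\mathbb C^n$. Let $D_k$ be the input displacement by $\mathbf 1^{\sf T}\xi_k$, and set
$$Z=\sum_kc_k\,e^{\xi_k^*(P+Q)\xi_k/2}\exp(Y^\dagger\xi_k-\xi_k^*Y).$$
The vacuum expectation of $Z$ over $\hat c,\hat v$ is $Z_0=\sum_kc_kD_k$, which does not depend on $(P,Q)$. Hence the linear term in (A.5) does not depend on the noise.

By the formula for overlaps of coherent states, the quadratic terms are $\mathrm{Tr}\,\sigma Z^\dagger Z=\mathcal F(P,Q)$ and $\mathrm{Tr}\,\sigma ZZ^\dagger=\mathcal G(P,Q)$, where
$$\mathcal F(A,C)=\sum_{k,l}\bar c_kc_l\,\mathrm{Tr}(\rho D_k^\dagger D_l)\,e^{\xi_k^*A\xi_l+\xi_l^*C\xi_k},$$
$$\mathcal G(A,C)=\sum_{k,l}\bar c_kc_l\,\mathrm{Tr}(\rho D_lD_k^\dagger)\,e^{\xi_l^*A\xi_k+\xi_k^*C\xi_l}.$$
These finite sums are defined for all real symmetric $A,C$. They have three properties.

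**(P1)** Write $A$ and $C$ as linear combinations of fixed positive semidefinite matrices. Then $\mathcal F$ and $\mathcal G$ are entire functions of the coefficients, with nonnegative Taylor coefficients. This follows by expanding the exponentials and applying the Schur product theorem.

**(P2)** $\mathcal F(A,C)=\mathcal G(C-\mathbb J,A+\mathbb J)$ and $\mathcal G(A,C)=\mathcal F(C-\mathbb J,A+\mathbb J)$. This is the Weyl relation $D_k^\dagger D_l=D_lD_k^\dagger\,e^{\xi_k^*\mathbb J\xi_l-\xi_l^*\mathbb J\xi_k}$.

**(P3)** Let two channels have noises $(P,Q)$ and $(P',Q')$, and let $w'=1-z'$. If, for every list,
$$w\mathcal F(P,Q)+z\mathcal G(P,Q)\le w'\mathcal F(P',Q')+z'\mathcal G(P',Q'),\tag{A.8}$$
then $U(z)\le U'(z')$. This follows from (A.5). Since (A.8) is affine in $z'$, the admissible values of $z'$ form an interval.

### C. Comparison of Two Attenuators

In this subsection, $\lambda'\le\lambda$ have parameters $t\le t'$ as in (A.7), and we assume that
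$$tt'\ge1.\tag{A.9}$$
This holds whenever $\lambda+\lambda'\le1$. Put $\kappa=\lambda'/\lambda$ and $\varrho=(1+t)/(1+t')$. By (A.7), $\varrho\le\kappa\le1$.

**Lemma 6.** Let $\varphi$ be entire with nonnegative Taylor coefficients. For $\varrho^2\le k\le\varrho$,
$$\varphi(t)\le k\varphi(t')+(1-k)\varphi(-1)+[1+t-k(1+t')]\,\varphi'(-1).$$

*Proof.* The inequality is affine in $k$ and linear in $\varphi$. It suffices to take $k=\varrho^e$ with $e\in\{1,2\}$, and $\varphi(u)=u^j$.

Subtract from $u^j$ the first $e$ terms of its Taylor expansion at $-1$, divide by $(1+u)^e$, and call the result $T_j(u)$. The claim is that $T_j(t)\le T_j(t')$. As formal power series,
$$\sum_jT_j(u)s^j=\frac{s^e}{(1+s)^e(1-us)}.$$
Therefore
$$\sum_j[T_j(t')-T_j(t)]s^j=(t'-t)\,s^{e+1}\exp\Big(\sum_{m\ge1}\frac{t^m+t'^m+e(-1)^m}{m}\,s^m\Big).$$
By (A.9), $t^m+t'^m\ge2\geq e$. All coefficients on the right are thus nonnegative. $\square$

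**Lemma 7.** In setting (I), $U_\lambda(z)\le U_{\lambda'}(z')$ if either

1. $\varrho w\le w'\le w$, or
2. $\varrho^2z\le z'\le z$ and $N+z'\ge\kappa(N+z)$.

*Proof.* We verify (A.8). It holds for $z'=z$ by (P1). Note that $t'\ge1$, so $|\nu t-1|\le t'$.

For condition 1, it suffices to take $w'=\varrho w$. Lemma 6 with $k=\varrho$ gives
$$\mathcal F(t,\nu t)\le\varrho\,\mathcal F(t',\nu t')+(1-\varrho)\mathcal F(-1,\nu t).$$
By (P2) and (P1), $\mathcal F(-1,\nu t)=\mathcal G(\nu t-1,0)\le\mathcal G(t',\nu t')$. Multiplying by $w$ and adding $z\mathcal G(t,\nu t)\le z\mathcal G(t',\nu t')$ gives (A.8).

For condition 2, let $c=z(1+t)-z'(1+t')$. By (A.7), the inequality $N+z'\ge\kappa(N+z)$ is equivalent to
$$c\le\nu(w't'-wt).\tag{A.10}$$
This holds at $z'=\varrho z$, where $c=0$. By the interval property in (P3), we may therefore assume $\varrho^2z\le z'\le\varrho z$, so that $c\ge0$.

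Write $\mathcal F(t',v)=\sum_jd_jv^j$, with $d_j\ge0$. The function $\varphi(u)=\mathcal G(u,\nu t)=\mathcal F(\nu t-1,u+1)$ satisfies $\varphi(-1)\le d_0$ and $\varphi'(-1)\le d_1$, by (P1). Lemma 6 with $k=z'/z$ gives
$$z\mathcal G(t,\nu t)-z'\mathcal G(t',\nu t')\le(z-z')d_0+c\,d_1.$$
On the other hand, since $w'\ge w$,
$$w'\mathcal F(t',\nu t')-w\mathcal F(t,\nu t)\ge\sum_j\big[w'(\nu t')^j-w(\nu t)^j\big]d_j\ge(z-z')d_0+\nu(w't'-wt)d_1.$$
Now (A.10) gives (A.8). $\square$

With $y=\lambda x+(1-\lambda)N$, define
$$\Omega_y(z)=\int_0^z\frac{N+u}{(y+u)^2}\,du,\qquad\pi_\lambda(z)=\frac{\Omega_y'(z)}{\Omega_y(1)},\qquad\bar U(\lambda)=\int_0^1\pi_\lambda U_\lambda\,dz.$$
Equation (1) and Lemma 5 give, almost everywhere,
$$\frac{d}{d\lambda}\Delta(\mathcal E_\lambda)=J_x'(\lambda)\,\bar U(\lambda).\tag{A.11}$$

**Lemma 8.** Under (A.9), $\bar U(\lambda)\le\bar U(\lambda')$.

*Proof.* Let $z\mapsto z'$ be the increasing map that carries $\pi=\pi_\lambda$ to $\pi'=\pi_{\lambda'}$. It suffices to show that this map satisfies a condition of Lemma 7. The density ratio $\pi'/\pi$ is proportional to $(y+z)^2/(y'+z)^2$.

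*Case $x\ge N$.* Here $y'-N=\kappa(y-N)\ge0$. The density ratio is nonincreasing, so $z'\le z$. Put $\phi(z)=z(2N+z)$. Then
$$\Omega_y(z)=\frac12\int_0^{\phi(z)}\frac{du}{\big(y-N+\sqrt{N^2+u}\big)^2}.$$
If $\phi(\zeta)=\kappa^2\phi(z)$, rescaling $u$ by $\kappa^2$ shows that $\Omega_{y'}(\zeta)\le\Omega_y(z)$. Also, $\Omega_{y'}(1)\ge\Omega_y(1)$. Thus $z'\ge\zeta$, that is, $\phi(z')\ge\kappa^2\phi(z)$. Since $z'\le z$, this implies $z'\ge\kappa^2z\geq\varrho^2z$. It also implies $(N+z')^2\ge\kappa^2(N+z)^2$. Condition 2 holds.

*Case $x<N$.* Here $y\le y'\le N$. The density ratio is nondecreasing, so $w'\le w$, and its maximum is at $z=1$.

The quantity $y(y+1)\Omega_y(1)$ equals $N$ plus the mean of the probability density $y(y+1)/(y+z)^2$ on $[0,1]$. This mean increases with $y$, by monotone likelihood ratios. Hence
$$\frac{\pi'}{\pi}\le\frac{(y+1)^2\,\Omega_y(1)}{(y'+1)^2\,\Omega_{y'}(1)}\le\frac{y'(y+1)}{y(y'+1)}.$$
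Next,
$$\frac y{y+1}=\frac{x+\nu t}{x+1+t}=\frac{\nu t}{1+t}\left[1+\frac{x(1/t+1-\nu)}{\nu(x+1+t)}\right],$$
and the bracket is nonincreasing in $t$. Therefore
$$\frac{\pi'}\pi\le\frac{t'(1+t)}{t(1+t')}\le\frac1\varrho,$$
where the last step follows from $t\le t'$ and (A.9). The density $\pi'$ is decreasing because $y'\le N$. Consequently,
$$\int_{1-\varrho w}^1\pi'\le\varrho\int_{1-w}^1\pi'\le\int_{1-w}^1\pi.$$
Thus $w'\ge\varrho w$, and condition 1 holds. $\square$

**Proof of Theorem 1(b).** Let $\rho$ be regular. By (A.11), the two sides of the claimed inequality are weighted averages of $\bar U/n$ over $(\mu,\lambda)$ and $(\mu',\lambda')$, respectively. If $\mu'=0$, we use continuity of the entropy at that endpoint. Any point of the first interval and any point of the second have sum at most one. Lemma 8 therefore gives the inequality. It extends to finite-energy states by continuity. $\blacksquare$

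### D. Interpolation to a Complementary Pair

From now on, $x=0$ and $N>0$. Write $\Delta[t]$ for $\Delta(\mathcal E_\lambda)$, with $t$ as in (A.7).

**Lemma 9.** For every finite-energy $\rho$ and $0<\theta<1$, we have $\Delta[\theta]\ge\Delta[1/\theta]$.

*Proof.* We deform the two attenuators into two channels that are complementary to each other, and show that the entropy difference does not increase along the way.

*Step 1: The family.* For $\theta>0$ and $0<\beta\le\nu$, use (A.6) with $r=2$ and noise $(\theta P_0,\theta Q_0)$, where
$$P_0=\mathrm{diag}\Big(\frac1{1-\beta\nu},\,0\Big),\qquad Q_0=\mathrm{diag}\Big(\frac\nu{1-\beta\nu},\,\frac1\beta\Big).$$
For a vacuum input, the matrices $\langle Y_iY_j^\dagger\rangle$ and $\langle Y_j^\dagger Y_i\rangle$ are $S_1=\mathbb J+\theta P_0$ and $S_0=\theta Q_0$. Both are positive definite. Their difference is the commutator matrix of $Y$. Its determinant is negative, because $(1-\nu)/(1-\beta\nu)\le1<1/\beta$.

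Simultaneous diagonalization therefore gives a real invertible matrix $M$ with
$$MS_0M^{\sf T}=\mathrm{diag}(m_1,m_2+1),\qquad MS_1M^{\sf T}=\mathrm{diag}(m_1+1,m_2),\qquad m_1,m_2>0.$$
Choose the signs of its rows so that $M\mathbf 1=(\sqrt{\alpha_1},\sqrt{\alpha_2})^{\sf T}$. Setting $(\hat b_1,\hat b_2^\dagger)^{\sf T}=MY$ defines a channel $\Phi_{\theta,\beta}$ of the form (A.1). By the Sherman–Morrison formula,
$$h_{\theta,\beta}(z)=\mathbf 1^{\sf T}(zS_1+wS_0)^{-1}\mathbf 1=\frac{w+\beta z}{\beta z^2+(1+\theta)zw+\theta\nu w^2}.\tag{A.12}$$
The denominator is a concave quadratic in $z$ that is positive at $0$ and $1$. It does not vanish at the zero of the numerator. Its roots are thus the poles $-m_1$ and $1+m_2$. Hence $\alpha_1,\alpha_2>0$, the four parameters are determined by $h$, and they are smooth in $\beta$. We are in setting (II).

*Step 2: The endpoints.* As $\beta\downarrow0$, (A.12) shows that $\alpha_2,m_2\to0$, and that $(\alpha_1,m_1)$ tends to the parameters of the attenuator with $t=\theta$. The output converges, with bounded energy, to the attenuator output tensored with the vacuum. Thus $\Delta(\Phi_{\theta,\beta})\to\Delta[\theta]$.

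Since $h(1)=1$, we can write $\alpha_1=\ell(m_1+1)$ and $\alpha_2=(1-\ell)m_2$, with $0<\ell<1$. The channel then has the following dilation with vacuum ancillas. Split the input in proportions $\ell$ and $1-\ell$. Send the two parts through quantum-limited amplifiers of gains $m_1+1$ and $m_2+1$. Keep the signal of the first amplifier and the idler of the second.

The discarded modes form a complementary channel of the form (A.1), with
$$h^c(z)=\frac{(1-\ell)(m_2+1)}{m_2+z}+\frac{\ell m_1}{m_1+w}.$$
This function satisfies $zh(z)+wh^c(w)=1$. At $\beta=\nu$, (A.12) gives $zh_{\theta,\nu}(z)+wh_{1/\theta,\nu}(w)=1$. Hence $\Phi_{1/\theta,\nu}$ is complementary to $\Phi_{\theta,\nu}$. Their output entropies agree on every pure input, including the vacuum. Therefore
$$\Delta(\Phi_{\theta,\nu})=\Delta(\Phi_{1/\theta,\nu})\quad\text{for pure }\rho.\tag{A.13}$$

*Step 3: Comparison of $U$.* Fix $\theta<1$, $\beta$ and a regular $\rho$. Regard $U_\theta$ and $U_{1/\theta}$ as functions of $w$. We show that
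$$U_\theta(w)\le U_{1/\theta}(w')\quad\text{if }\theta w\le w'\le w,\qquad\quad U_{1/\theta}(w')\ge0\quad\text{if }w'\ge\frac\theta{1+\theta}.\tag{A.14}$$

By (P1), we can write
$$\mathcal F_u:=\mathcal F(uP_0,uQ_0)=\sum_jf_ju^j,\qquad\mathcal G_u:=\mathcal G(uP_0,uQ_0)=\sum_jg_ju^j,$$
with $f_j,g_j\ge0$. Put $V=\mathbb J-P_0$. The matrices $Q_0\pm V$ have positive diagonal entries and determinant
$$\frac{\nu-\beta}{\beta(1-\beta\nu)}\ge0.$$
Hence there are positive semidefinite $C_1,C_2$ with $Q_0=C_1+C_2$ and $V=C_1-C_2$. By (P2), $\mathcal F(-P_0,V)=\mathcal G(-P_0,V)$. Expanding both sides by (P1), in the coefficients of $P_0,C_1,C_2$, gives
$$f_0-\sum_{j\ge1}f_j\le\mathcal F(-P_0,V)=\mathcal G(-P_0,V)\le\mathcal G_1\le\mathcal G_{1/\theta}.\tag{A.15}$$

For $j\ge1$ we have $\theta^j\le\theta^{1-j}-(1-\theta)$. Thus (A.15) implies $\mathcal F_\theta\le\theta\mathcal F_{1/\theta}+(1-\theta)\mathcal G_{1/\theta}$. Together with $\mathcal G_\theta\le\mathcal G_{1/\theta}$, this gives (A.8) for $w'=\theta w$. The case $w'=w$ is immediate, so (P3) proves the first claim.

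If $w'\ge\theta/(1+\theta)$, then $w'\theta^{-j}\ge z'$ for all $j\ge1$. Hence (A.15) gives
$$w'\mathcal F_{1/\theta}+z'\mathcal G_{1/\theta}\ge f_0=\mathrm{Tr}\,\rho Z_0^\dagger Z_0.$$
Since $X_k=\hat a_k\rho$, the $k$th term of (A.5) is at most
$$\sup_{Z_0}\big\{2\,\mathrm{Re}\,\mathrm{Tr}\,\rho Z_0^\dagger\hat a_k-\mathrm{Tr}\,\rho Z_0^\dagger Z_0\big\}\le\mathrm{Tr}\,\rho\hat a_k^\dagger\hat a_k.$$
This proves the second claim.

*Step 4: Comparison of the weights.* From (A.12),
$$\omega_\theta(w):=\partial_\beta h_{\theta,\beta}=\frac{\theta zw(z+\nu w)}{[\beta z^2+(1+\theta)zw+\theta\nu w^2]^2}.$$
Let $\mathsf m$ and $\mathsf m'$ be the measures on $[0,1]$ with densities $\omega_\theta$ and $\omega_{1/\theta}$. We need two estimates.

First, let $T_1(w)=\theta w/(z+\theta w)$, which lies in $[\theta w,w]$. In the variable $p=w/z$, this map is $p\mapsto\theta p$. With $d(p)=\beta+(1+\theta)p+\theta\nu p^2$, we have
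$$d\mathsf m(w)=\frac{\theta p}{d(p)^2}\,\frac{1+\nu p}{1+p}\,dp,\qquad d\mathsf m'(T_1(w))=\frac{\theta p}{d(p)^2}\,\frac{1+\nu\theta p}{1+\theta p}\,dp.$$
Since $\nu<1$ and $\theta<1$, the second expression is at least the first. Thus
$$(T_1)_*\mathsf m\le\mathsf m'.\tag{A.16}$$

Second, with $w_1=1/(1+\theta)$, we claim that
$$\theta\,\omega_{1/\theta}(\theta w)\le\omega_\theta(w)\quad\text{for }w\le w_1.\tag{A.17}$$
Put $\zeta=z/w$, $\;\delta=1-\theta$, $\;\zeta'=\zeta+\delta$ and $\gamma=\theta\nu/(1+\theta)$. Then $\gamma\le\theta\le\zeta$. With $e(\zeta)=\beta\zeta^2+(1+\theta)(\zeta+\gamma)$, inequality (A.17) reads
$$\frac{\zeta'(\zeta'+\theta\nu)}{e(\zeta')^2}\le\frac{\zeta(\zeta+\nu)}{e(\zeta)^2}.$$
The ratio $e(\zeta)/(\zeta+\gamma)$ is increasing, so it suffices to prove this with $\zeta+\gamma$ in place of $e(\zeta)$. Indeed,
$$\frac{\zeta'(\zeta'+\theta\nu)}{(\zeta'+\gamma)^2}\le1-\frac{\gamma^2}{(\zeta'+\gamma)^2}\le1-\frac{\gamma^2}{(\zeta+\gamma)^2}+\frac{2\delta\gamma^2}{(\zeta+\gamma)^3}\le1-\frac{\gamma^2-\delta\gamma}{(\zeta+\gamma)^2}\le\frac{\zeta(\zeta+\nu)}{(\zeta+\gamma)^2}.$$
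The four steps use, in order, $\theta\nu\le2\gamma$, convexity, $\gamma\le\zeta$, and $(\nu-2\gamma)\zeta=\delta\gamma\zeta/\theta\ge\delta\gamma$.

*Step 5: Monotonicity.* For $w\le w_1$, define $T(w)$ by $\mathsf m'([0,T(w)])=\mathsf m([0,w])$. By (A.16) and (A.17), this is well defined and $\theta w\le T(w)\le T_1(w)$. For $w>w_1$, put $T=T_1$.

Then $T$ is increasing and $\theta w\le T(w)\le w$. Moreover, $\mathsf m'-T_*\mathsf m$ is a nonnegative measure supported in $[\theta/(1+\theta),1]$. The two claims of (A.14) give
$$\int U_\theta\,d\mathsf m\le\int U_{1/\theta}\circ T\,d\mathsf m\le\int U_{1/\theta}\,d\mathsf m'.$$
By Lemma 5, $\Delta(\Phi_{\theta,\beta})-\Delta(\Phi_{1/\theta,\beta})$ is nonincreasing in $\beta$. By continuity, this holds for every finite-energy $\rho$.

For pure $\rho$, the difference vanishes at $\beta=\nu$, by (A.13). Letting $\beta\downarrow0$ gives $\Delta[\theta]\ge\Delta[1/\theta]$. For mixed $\rho$, apply this to the eigenvectors of $\rho$ and use the concavity of $\Gamma$. $\square$

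### E. Proof of Theorem 1(a)

Let $N>0$, and let $\rho$ be regular. Fix $t'>1$. By Lemma 9 and (A.11), a weighted average of $\bar U$ over the attenuators with $t\in[1/t',t']$ is nonnegative. By Lemma 8, $\bar U$ is largest on this range at $t'$. Hence $\bar U\ge0$ at every $t'>1$. Since $\lambda$ decreases with $t$, (A.11) shows that $\Delta[t]$ is nonincreasing on $[1,\infty)$.

Now let $0<\mu\le\lambda$ with $\mu+\lambda\le1$. The parameters $t$ of $\lambda$ and $t'$ of $\mu$ satisfy $t\le t'$ and $tt'\ge1$. If $t\ge1$, then $\Delta[t]\ge\Delta[t']$ by monotonicity. If $t<1$, then Lemma 9 and monotonicity give
$$\Delta[t]\ge\Delta[1/t]\ge\Delta[t'].$$
This is the inequality in (a). General finite-energy states, the endpoint $\mu=0$, and the case $N=0$ follow by continuity. $\blacksquare$

## Appendix B: Achievability Proofs

We use superposition coding with random binning, as in [1], [2], [4], working directly with Gaussian codebooks.

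### A. Layered Secrecy

By continuity, we may take $x_0<N_A$. Put $I_j(\lambda)=s_{x_j}(\lambda)-s_{x_{j+1}}(\lambda)$, which is nondecreasing in $\lambda$ by (1). If $\mu_j=\lambda_j$, lowering $x_j$ to $x_{j+1}$ decreases none of the rate bounds. We omit all layers with $x_j=x_{j+1}$. For the other layers, choose
$$\tilde R_j>I_j(\mu_j),\qquad R_j+\tilde R_j<I_j(\lambda_j).$$

*Code construction.* Let $i_j=(m_j,r_j)$, where $r_j$ is a uniform random index of rate $\tilde R_j$ chosen by Alice. For every $(i_0,\dots,i_j)$, independently draw a vector $q_j(i_0,\dots,i_j)\in\mathbb C^n$. Its entries are i.i.d. circular Gaussian with second moment $x_j-x_{j+1}$. Alice sends the coherent state $|\sum_jq_j\rangle$.

*Packing and covering.* Fix a transmissivity $\lambda$ and the vectors of the layers before $j$. Let $\sigma_q$ be the output given $q_j=q$, averaged over the later layers, and let $\bar\sigma=\mathbb E\sigma_q$. These are displaced product thermal states, with entropies $ns_{x_{j+1}}(\lambda)$ and $ns_{x_j}(\lambda)$.

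Let $\Pi_q$ and $\Pi$ be their $\delta$-typical projectors. Each captures all but an exponentially small weight of its state, by the Chernoff bound for geometric variables. Consider $M$ independent draws of $q$.

- The Hayashi–Nagaoka inequality [22], applied to the operators $\Pi\Pi_q\Pi$, gives a decoder whose expected error is at most $4Me^{-n(I_j(\lambda)-2\delta)}$ plus an exponentially small term.
- By the gentle measurement lemma, $\tilde\sigma_q=\Pi\Pi_q\sigma_q\Pi_q\Pi$ is exponentially close to $\sigma_q$ in expected trace norm. The Cauchy–Schwarz inequality and independence give
$$\mathbb E\Big\|\frac1M\sum_{m}\tilde\sigma_{q(m)}-\mathbb E\tilde\sigma_q\Big\|_1\le\Big(\frac{\mathrm{Tr}\,\Pi\;\,\mathbb E\,\mathrm{Tr}\,\tilde\sigma_q^2}{M}\Big)^{1/2}\le\Big(\frac{e^{n(I_j(\lambda)+2\delta)}}M\Big)^{1/2}.$$

*Error analysis.* Receiver $k$ decodes $i_0,\dots,i_k$ in succession. For $j\le k$, we have $R_j+\tilde R_j<I_j(\lambda_k)$. The first bound and the gentle measurement lemma show that the expected error is exponentially small.

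*Secrecy analysis.* For the coalition $B_{<j}$, we have $\tilde R_k>I_k(\mu_j)$ for all $k\ge j$. Apply the second bound to the layers $L,L-1,\dots,j$ in turn. The coalition's state, averaged over $r_j,\dots,r_L$, is then exponentially close in expectation to a state that depends only on $i_0,\dots,i_{j-1}$.

*Conclusion.* Replace every codeword of energy above $nN_A$ by the vacuum. Since $x_0<N_A$, this affects an exponentially small expected fraction of the codewords. Some codebook therefore has exponentially small error and exponentially small average trace distances.

The continuity bound for conditional entropy [21] depends only on the size of the message set, whose logarithm is $O(n)$. Hence $I(M_j;B^n_{<j}|M_0)\to0$. Since $I_j(\lambda_j)-I_j(\mu_j)=G_j(x_j)-G_j(x_{j+1})$, this proves the direct part of Theorem 4. $\blacksquare$

### B. Key Assistance

If $\lambda_B>\lambda_E$, use the construction above with $L=1$, $x_1=x$ and $i_1=(m_1,r_1,k)$. Bob knows the key $k$, so decoding requires $R_1+\tilde R_1<I_1(\lambda_B)$. Eve's state is averaged over both $r_1$ and $k$, so secrecy requires $\tilde R_1+R_K>I_1(\lambda_E)$. Eliminating $\tilde R_1\ge0$ gives the two bounds on $R_1$. Layer 0 gives the bound on $R_0$.

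If $\lambda_B\le\lambda_E$, encrypt $M_1$ with a one-time pad, which is possible for $R_1\le R_K$. Send $M_0$ and the ciphertext in a single layer, at any total rate below $s_{N_A}(\lambda_B)-s_0(\lambda_B)$. Both receivers can decode this layer, and the leakage is zero. This proves the direct part of Theorem 3. $\blacksquare$
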